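\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,enumerate}
\usepackage{hyperref}

\newcommand{\bP}{{\mathbb P}}
\newcommand{\bE}{{\mathbb E}}
\newcommand{\bR}{{\mathbb R}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\mcL}{{\mathscr L}}
\newcommand{\ps}[1]{\langle #1\rangle}
\newcommand{\KL}[2]{\mathrm{KL}(#1\|#2)}
\newcommand{\I}[2]{\mathcal I(#1\|#2)}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dv}{div}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{definition}{Definition}

\title{Long-time asymptotics of noisy SVGD:\\ a short proof in discrete time}
\author{Claude}
\date{Autonomous unpublished manuscript}

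\begin{document}
\maketitle

\begin{abstract}
Noisy Stein Variational Gradient Descent (SVGD) approximates a target distribution $\pi$ by $n$ interacting particles. Priser, Bianchi and Salim proved that its limit set, as the number $k$ of iterations grows, approaches $\pi$ when $n\to\infty$. We give a short proof of this theorem that uses no differential equation, stochastic or partial, and no mean-field limit. By comparing one iteration with a backward Gaussian step, we show that the Kullback--Leibler divergence from the joint law of the particles to $\pi^{\otimes n}$ is eventually bounded by a constant independent of $n$. The theorem then reduces to the law of large numbers for independent samples. The argument treats the last iterate and the averaged iterate together, allows any initialization, and needs fewer assumptions than the original one.
\end{abstract}

\section{Introduction}

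Many tasks in Bayesian inference require samples from a distribution of the form
\[
\pi(x)\propto \exp(-F(x)),\qquad F:\bR^d\to\bR .
\]
Stein Variational Gradient Descent (SVGD)~\cite{liu} produces them by moving $n$ particles that interact through a kernel. Noisy SVGD~\cite{pbs}, which is closely related to the earlier algorithm of~\cite{spos}, adds a Langevin step to each iteration. Its output at time $k$ is the empirical measure $\mu_k^n$ of the particles. This measure has at most $n$ atoms, so the natural consistency statement sends first $k$ and then $n$ to infinity. That statement is the main theorem of Priser, Bianchi and Salim~\cite{pbs}. Our purpose is to prove it simply.

\subsection{Related works}

The proof in~\cite{pbs} takes place on the space of trajectories. It uses the theory of~\cite{bhp} to show that occupation measures of the interpolated particles concentrate on recurrent McKean--Vlasov distributions. These are identified by an entropy identity, which is justified through the heat kernel estimates of~\cite{mpz} and a three-parameter regularization. A further argument, under a Logarithmic Sobolev Inequality (LSI), removes the time averaging.

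A more direct idea is due to Banerjee, Balasubramanian and Ghosal~\cite{bbg}. They follow the relative entropy of the \emph{joint} law of the particles with respect to $\pi^{\otimes n}$, and observe that the SVGD drift decreases it up to a diagonal term of order one. For deterministic SVGD in discrete time, \cite{bbg,lgln} obtain time-averaged bounds on the kernel Stein discrepancy, for twice differentiable kernels and step sizes tuned to $n$.

The work closest to ours is that of Banerjee and Kim~\cite{bk}. They combine the joint entropy with the tensorized LSI, and obtain convergence rates for the \emph{continuous-time} version of noisy SVGD. They assume that $F$ and the kernel are at least $C^3$, that the diagonal term is bounded above, and that the initial law has finite entropy. Our overall strategy is theirs. To deduce the theorem of~\cite{pbs} from their result, however, one would have to add a long-time comparison between the diffusion and the algorithm, and remove these assumptions. The usual way to track entropy along a discrete scheme~\cite{vw} also goes through a diffusion and its Fokker--Planck equation. This raises a question.

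\emph{Can the theorem be read off the recursion itself, without passing through continuous time?}

\subsection{Contributions}

We show that it can.
\begin{itemize}
\item We prove the convergence results of~\cite{pbs}, namely its Th.~1, 2, 3 and Cor.~1, from a moment bound (Lem.~\ref{lem:stab}) and an entropy bound (Prop.~\ref{prop:main}).
\item The continuous-time analysis is replaced by a one-step inequality (Lem.~\ref{lem:step}). Its proof consists of writing that a relative entropy is nonnegative and expanding a square. The drift is not differentiated in it.
\item Three assumptions of~\cite{pbs} are not needed. The initial moment bound is dropped, together with the exchangeability used in its proofs. The H\"older condition on the kernel and the LSI turn out to follow from the other assumptions.
\end{itemize}
Only textbook facts are used without proof. The McKean--Vlasov description of the trajectories and the joint limits in $(k,n)$, which serve as intermediate results in~\cite{pbs}, are neither used nor reproved.

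\subsection{Paper structure}
Section~\ref{sec:back} collects the standard facts that we need. Sections~\ref{sec:algo} and~\ref{sec:res} present the algorithm and the theorems. Section~\ref{sec:proof} states the steps of the argument, and Section~\ref{sec:ccl} concludes. The Appendix contains all the proofs.

\section{Background}\label{sec:back}

\subsection{Notations}
We write $\ps{\cdot,\cdot}$ and $\|\cdot\|$ for Euclidean inner products and norms. The kernel $K:\bR^d\times\bR^d\to\bR$ has reproducing kernel Hilbert space $\cH_0$, and $\cH:=\cH_0^d$. The gradient of $K$ in its second variable is $\nabla_2K$. The letters $c,C$ denote positive constants that may change from line to line. \emph{They never depend on $k$, on $n$, or on the initialization.}

\subsection{Optimal transport}
Let $\cP(\bR^d)$ be the space of probability measures with the weak topology. Let $\cP_2(\bR^d)$ be the space of those with a finite second moment, with the Wasserstein distance $W_2$. The map $\mu\mapsto W_2(\mu,\pi)^2\in[0,\infty]$ is convex and weakly lower semicontinuous. Convergence in $W_2$ is equivalent to weak convergence together with convergence of second moments~\cite[Ch.~4 and 6]{villani}. In particular, the sets $\{\mu:\int\|y\|^4d\mu\le R\}$ are compact in $\cP_2(\bR^d)$. Moreover, write $\mu_x:=\frac1n\sum_i\delta_{x_i}$ for $x\in(\bR^d)^n$. If $\pi\in\cP_2(\bR^d)$, the law of large numbers gives, for every $\eta>0$,
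\begin{equation}\label{eq:lln}
a_n(\eta):=\pi^{\otimes n}\big(\{x: W_2(\mu_x,\pi)>\eta\}\big)\xrightarrow[n\to\infty]{}0 .
\end{equation}

\subsection{Functional inequalities}
For positive $C^1$ probability densities $p,q$, set
\[
S(p):=\int p\log p,\qquad \KL pq:=\int p\log\frac pq,\qquad \I pq:=\int p\,\Big\|\nabla\log\frac pq\Big\|^2 .
\]
We identify a density with its measure. Jensen's inequality on a Borel set $A$ and on its complement gives the classical bound
\begin{equation}\label{eq:transfer}
p(A)\le\frac{\KL pq+\log2}{\log(1/q(A))}.
\end{equation}

\begin{definition}[LSI]
Let $\Ent_\pi(h):=\int h\log\big(h/\int h\,d\pi\big)d\pi$. We say that $\pi$ satisfies the LSI with constant $\alpha>0$ if $\Ent_\pi(f^2)\le\frac2\alpha\int\|\nabla f\|^2d\pi$ for all $f\in C_c^\infty(\bR^d)$.
\end{definition}
The LSI passes to $\pi^{\otimes n}$ with the same constant~\cite[Prop.~5.2.7]{bgl}, and extends by density to the $C^1$ functions $f$ such that $f$ and $\nabla f$ are square integrable. Taking $f^2=p/\pi^{\otimes n}$ gives
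\begin{equation}\label{eq:lsi}
2\alpha\,\KL p{\pi^{\otimes n}}\le \I p{\pi^{\otimes n}} .
\end{equation}

\section{Noisy Stein Variational Gradient Descent}\label{sec:algo}

Fix $\lambda>0$. For $y\in\bR^d$ and $x=(x_1,\dots,x_n)\in(\bR^d)^n$, define
\[
\Phi_y:=\nabla_2K(\cdot,y)-K(\cdot,y)\nabla F(y),\qquad
v_i(x):=\frac1n\sum_{j=1}^n\Phi_{x_j}(x_i),\qquad
V(x):=\sum_{i=1}^nF(x_i).
\]
Thus $v=(v_1,\dots,v_n)$ is the SVGD drift, and $\Pi:=\pi^{\otimes n}$ is proportional to $e^{-V}$. Noisy SVGD updates the vector $X_k=(X_k^{1,n},\dots,X_k^{n,n})$ of all particles by
\begin{equation}\label{eq:algo}
X_{k+1}=X_k+\gamma_{k+1}\,b(X_k)+\sqrt{2\lambda\gamma_{k+1}}\;\xi_{k+1},\qquad b:=v-\lambda\nabla V .
\end{equation}

\begin{assumption}\label{hyp:algo}
The steps $\gamma_k>0$ are deterministic,\footnote{A zero step moves no particle and has no weight in $\bar\mu_k^n$, so zero steps can be allowed and then deleted.} tend to $0$, and satisfy $\sum_k\gamma_k=\infty$. The $\xi_k$ are independent standard Gaussian vectors of $\bR^{nd}$, independent of $X_0$.
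\end{assumption}
The law of $X_0$ is arbitrary. The empirical measure and its time average are
\[
\mu_k^n:=\mu_{X_k},\qquad \bar\mu_k^n:=\frac{\sum_{i=1}^k\gamma_i\mu_i^n}{\sum_{i=1}^k\gamma_i}.
\]

\section{Convergence results of noisy SVGD}\label{sec:res}

\subsection{Existence of the limit sets}

\begin{definition}[Limit sets, \cite{pbs}]
For fixed $n$, $\mcL^n$ is the set of random elements of $\cP(\bR^d)$ that are limits in distribution of a subsequence of $(\mu_k^n)_k$. The set $\bar\mcL^n$ is defined in the same way from $(\bar\mu_k^n)_k$.
\end{definition}

\begin{assumption}\label{hyp:stab}
There are $c,C>0$ such that, for all $y\in\bR^d$:
\begin{enumerate}[i)]
\item $F$ is twice differentiable at $y$, and $\|\nabla^2F(y)\|_{op}\le C$;
\item $cF(y)-C\le\|\nabla F(y)\|^2\le C(|F(y)|+1)$ and $F(y)\ge c\|y\|^2-C$;
\item $\|K(\cdot,y)\|_{\cH_0}+\|\nabla_2K(\cdot,y)\|_{\cH}\le C$.
\end{enumerate}
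\end{assumption}
These are the first three items of~\cite[Assumption~2]{pbs}.\footnote{The constants are called non-negative there. The stability proof of~\cite{pbs} uses that the slopes in the two lower bounds are positive, and so does ours.} Neither $\nabla^2F$ nor $\nabla_2K$ is assumed continuous.

\begin{lemma}\label{lem:stab}
Under Assumptions~\ref{hyp:algo} and~\ref{hyp:stab}, if $X_0$ is deterministic, then $\bE V(X_k)^2$ is finite for every $k$, and $\limsup_k\bE V(X_k)^2\le Cn^2$.
\end{lemma}

This bound yields~\cite[Th.~1]{pbs}, for any initialization.

\begin{theorem}\label{th:tight}
Under Assumptions~\ref{hyp:algo} and~\ref{hyp:stab}, for each $n$, the sequences $(\mu_k^n)_k$ and $(\bar\mu_k^n)_k$ are tight in $\cP_2(\bR^d)$. The sets $\mcL^n$ and $\bar\mcL^n$ are nonempty, and each of their elements lies in $\cP_2(\bR^d)$ almost surely.
\end{theorem}

\subsection{Description of the limit sets}

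The main theorem is the following. It contains both Th.~2 and Th.~3 of~\cite{pbs}.

\begin{theorem}\label{th:main}
Under Assumptions~\ref{hyp:algo} and~\ref{hyp:stab}, the sets $\mcL^n$ and $\bar\mcL^n$ converge in probability to $\pi$. That is, for every $\varepsilon>0$,
\[
\lim_{n\to\infty}\ \sup_{\nu\in\mcL^n\cup\bar\mcL^n}\bP\big(W_2(\nu,\pi)>\varepsilon\big)=0 .
\]
\end{theorem}
In~\cite{pbs}, the supremum is displayed inside the probability. The elements of a limit set are specified only through their individual laws, so it has to be read as above. This is also the statement that the proof in~\cite{pbs} establishes.

\subsection{Long-time convergence of the empirical measure}

The next result is~\cite[Cor.~1]{pbs}. We prove it directly, and Th.~\ref{th:main} follows at once.

\begin{theorem}\label{th:iter}
Under Assumptions~\ref{hyp:algo} and~\ref{hyp:stab}, for every $\varepsilon>0$,
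\[
\lim_{n\to\infty}\limsup_{k\to\infty}\bP\big(W_2(\mu_k^n,\pi)>\varepsilon\big)=
\lim_{n\to\infty}\limsup_{k\to\infty}\bP\big(W_2(\bar\mu_k^n,\pi)>\varepsilon\big)=0 .
\]
\end{theorem}

\section{Overview of the convergence proof}\label{sec:proof}

In this section, Assumptions~\ref{hyp:algo} and~\ref{hyp:stab} hold and $X_0$ is deterministic. A random $X_0$ is handled at the very end, by conditioning. For $k\ge1$, the law of $X_k$ is a Gaussian convolution with a finite second moment. It therefore has a smooth, positive, bounded density $p_k$, and $p_k\log p_k$ is integrable. We follow the finite quantity
\begin{equation}\label{eq:H}
H_k:=\KL{p_k}\Pi=S(p_k)+\bE V(X_k)+\log\textstyle\int e^{-V}.
\end{equation}
When a single iteration $k\ge1$ is considered, we abbreviate
\[
X:=X_k,\quad Y:=X_{k+1},\quad \xi:=\xi_{k+1},\quad \gamma:=\gamma_{k+1},\quad \sigma:=\sqrt{2\lambda\gamma},
\]
and we set
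\[
s:=\nabla\log p_{k+1},\qquad g:=s+\nabla V,\qquad e:=b(X)-b(Y).
\]
Thus $Y=X+\gamma b(X)+\sigma\xi$ and $\bE\|g(Y)\|^2=\I{p_{k+1}}\Pi$.

\subsection{A backward Gaussian step controls the entropy}

\begin{lemma}\label{lem:step}
$\displaystyle S(p_{k+1})-S(p_k)\le\gamma\,\bE\ps{s(Y),b(X)-\lambda s(Y)}+\frac{\gamma}{4\lambda}\bE\|e\|^2$.
\end{lemma}
The proof compares the law of $X$ given $Y$ with a Gaussian law centered at $Y-\gamma b(Y)+\sigma^2s(Y)$. Both ingredients are known. Bounding a conditional entropy with a trial kernel is the variational device of~\cite{ba}, and this particular kernel is the reverse step of diffusion models~\cite{sohl,song}. Here they take the place of the Fokker--Planck equation.

\subsection{The interaction produces a bounded amount of entropy}

\begin{lemma}\label{lem:stein}
$\displaystyle \bE\ps{g(Y),v(Y)}\le\frac\lambda4\bE\|g(Y)\|^2+\frac Cn\bE V(Y)$.
\end{lemma}
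This is the computation of~\cite{bbg} with one change. We integrate by parts only the terms $j\ne i$ of $v_i$, and absorb the term $j=i$ into the Fisher information. The second derivative of $K$ in a single variable, which need not exist, then never appears.

\subsection{The joint law stays within bounded entropy of an independent sample}

The Langevin step dissipates entropy at a rate independent of $n$, by~\eqref{eq:lsi} and the next lemma.

\begin{lemma}\label{lem:lsi}
Under Assumption~\ref{hyp:stab}, $\pi$ satisfies the LSI for some $\alpha>0$.
\end{lemma}
This criterion is classical: for $F\in C^2$, it is contained in~\cite[Cor.~2.1]{cgw}. We include a short proof, which a reader who assumes the LSI, as in~\cite[Th.~3]{pbs}, can skip. Together, the lemmas give, for large $k$,
\begin{equation}\label{eq:rec}
(1+\alpha\lambda\gamma_{k+1})H_{k+1}\le H_k+\gamma_{k+1}(C+\bE R_k),
\end{equation}
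where $R_k$ is an explicit discretization error. We use~\eqref{eq:rec} twice, with $n$ fixed. First, $\bE R_k$ is bounded, so $H_k$ is bounded. This prevents $X_k$ from concentrating on small sets, which forces $\bE R_k\to0$. The second use then gives the key estimate.

\begin{prop}\label{prop:main}
There is a constant $C$, independent of $n$ and of the starting point, such that
\[
\limsup_{k\to\infty}\KL{p_k}{\pi^{\otimes n}}\le C .
\]
\end{prop}
By~\eqref{eq:transfer}, an event that is unlikely for $n$ independent samples of $\pi$ is therefore unlikely for noisy SVGD after many iterations. Applying this to the event in~\eqref{eq:lln} leads to Th.~\ref{th:iter} and Th.~\ref{th:main}.

\section{Conclusion}\label{sec:ccl}

The long-time consistency of noisy SVGD comes from a balance that can be seen on a single iteration. The interaction creates relative entropy at a rate of order one, and the Langevin step removes it at a rate proportional to the amount present. The joint law therefore ends up within bounded entropy of an independent sample.

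Our treatment of the discretization error is qualitative, and does not say how large $k$ must be for a given $n$. Since $R_k$ is explicit, \eqref{eq:rec} may be a starting point for such bounds when $F$ and $K$ are smoother.

\appendix
\part*{Appendix}

\section{Conventions}

Assumptions~\ref{hyp:algo} and~\ref{hyp:stab} are in force, and $X_0$ is deterministic until Section~\ref{app:final}. Adding a constant to $F$, we assume $F\ge1$. Assumption~\ref{hyp:stab} and the reproducing property give $\|\Phi_y(z)\|^2\le C\|\Phi_y\|_\cH^2\le CF(y)$ for all $y,z$, and then
\begin{equation}\label{eq:growth}
n+\|x\|^2+\|\nabla V(x)\|^2+\|b(x)\|^2\le CV(x)\le C(n+\|x\|^2),\qquad \|\nabla^2V(x)\|_{op}\le C .
\end{equation}
We also use an elementary fact on real sequences. If $\theta_k\in[0,1]$ for large $k$ and $\sum_k\theta_k=\infty$, then
\begin{equation}\label{eq:seq}
h_{k+1}\le(1-\theta_k)h_k+\theta_k\beta_k\ \text{ for large }k
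\quad\Longrightarrow\quad \limsup_k h_k\le\limsup_k\beta_k .
\end{equation}
Indeed, if $\beta>\limsup_k\beta_k$, then $(h_{k+1}-\beta)_+\le(1-\theta_k)(h_k-\beta)_+$ for large $k$.

\section{Proof of Lem.~\ref{lem:stab}}

We use the same Lyapunov function as~\cite{pbs}. All moments of $X_k$ are finite because $b$ has linear growth. Since $\sum_{i,j}K(x_i,x_j)\ps{\nabla F(x_i),\nabla F(x_j)}\ge0$ and $\nabla_2K$ is bounded,
\[
\ps{\nabla V(x),b(x)}\le\sum_i\big(C\|\nabla F(x_i)\|-\lambda\|\nabla F(x_i)\|^2\big)\le-cV(x)+Cn .
\]
Fix $x$ and $\gamma\le1$, and let $u:=\gamma b(x)+\sqrt{2\lambda\gamma}\,\xi$. Taylor's formula gives $0\le V(x+u)\le V(x)+D$, where $D:=\ps{\nabla V(x),u}+C\|u\|^2$. By the previous display and~\eqref{eq:growth},
\[
\bE D\le(-c\gamma+C\gamma^2)V(x)+C\gamma n,\qquad \bE D^2\le C\gamma V(x)+C\gamma^2V(x)^2 .
\]
Hence, for $\gamma$ below a constant, Young's inequality yields
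\[
\bE V(x+u)^2\le(1-2c\gamma+C\gamma^2)V(x)^2+C\gamma nV(x)\le(1-c\gamma)V(x)^2+C\gamma n^2 .
\]
Integrate with respect to the law of $X_k$ and apply~\eqref{eq:seq}. \qed

\section{The entropy bound}

We use the notations of Section~\ref{sec:proof}. Let $\varphi$ be the density of $\sigma\xi$. Differentiating $p_{k+1}(y)=\bE\varphi(y-X-\gamma b(X))$ gives Tweedie's formula
\begin{equation}\label{eq:tweedie}
\bE[\xi\,|\,Y]=-\sigma s(Y).
\end{equation}
In particular, $s(Y)$ and $g(Y)$ are square integrable. Let $w$ be a Borel vector field on $\bR^{nd}$. Suppose that its $\ell$-th scalar component is Lipschitz on each line parallel to the $\ell$-th axis, and that this component and its $\ell$-th partial derivative have at most linear growth, for every $\ell$. Then~\eqref{eq:tweedie} and Gaussian integration by parts, conditionally on $X$, give
\begin{equation}\label{eq:ibp}
\bE\ps{s(Y),w(Y)}=-\sigma^{-1}\bE\ps{\xi,w(Y)}=-\bE\dv w(Y).
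\end{equation}

\subsection{Proof of Lem.~\ref{lem:step}}

Let $m(y):=y-\gamma b(y)+\sigma^2s(y)$. The pair $(X,Y)$ has density $p_k(x)\varphi(y-x-\gamma b(x))$. Its relative entropy with respect to the probability density $p_{k+1}(y)\varphi(x-m(y))$ is nonnegative, which reads
\begin{equation}\label{eq:gibbs}
S(p_{k+1})-S(p_k)\le\frac{\bE\|m(Y)-X\|^2}{2\sigma^2}-\frac{\bE\|\xi\|^2}2 .
\end{equation}
We have $m(Y)-X=\gamma e+\sigma\zeta$, where $\zeta:=\xi+\sigma s(Y)=\xi-\bE[\xi\,|\,Y]$. The vector $\zeta$ is orthogonal to all square integrable functions of $Y$, and $\xi$ is centered and independent of $X$. Therefore
\[
\bE\|\zeta\|^2=\bE\|\xi\|^2-\sigma^2\bE\|s(Y)\|^2,\qquad
\bE\ps{e,\zeta}=\bE\ps{b(X),\zeta}=\sigma\bE\ps{b(X),s(Y)} .
\]
Expanding the square, the right-hand side of~\eqref{eq:gibbs} equals
\[
\frac{\gamma^2}{2\sigma^2}\bE\|e\|^2+\gamma\,\bE\ps{b(X),s(Y)}-\frac{\sigma^2}2\bE\|s(Y)\|^2 .
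\]
This is the claimed bound, since $\sigma^2=2\lambda\gamma$. \qed

\subsection{Proof of Lem.~\ref{lem:stein}}

Every $f\in\cH_0$ satisfies $\partial_\ell f(y)=\ps{f,\partial_{y_\ell}K(\cdot,y)}_{\cH_0}$. For finite combinations of the functions $K(\cdot,z)$, this is the reproducing property. It extends to all $f$ because, by Assumption~\ref{hyp:stab}-iii), a Cauchy sequence of such combinations converges uniformly together with its partial derivatives. Consequently, every $f\in\cH$ is $C\|f\|_\cH$-Lipschitz, and
\begin{equation}\label{eq:stein}
\dv f(y)-\ps{\nabla F(y),f(y)}=\ps{f,\Phi_y}_\cH .
\end{equation}
Let $w_i(x):=\frac1n\sum_{j\ne i}\Phi_{x_j}(x_i)$. As a function of $x_i$, this is an element of $\cH$ of norm at most $C\sqrt{V(x)}$, so~\eqref{eq:ibp} applies to $w=(w_1,\dots,w_n)$. By~\eqref{eq:stein},
\[
\dv w(x)-\ps{\nabla V(x),w(x)}=\frac1n\sum_{i\ne j}\ps{\Phi_{x_j},\Phi_{x_i}}_\cH
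=\frac1n\Big\|\sum_i\Phi_{x_i}\Big\|_\cH^2-\frac1n\sum_i\|\Phi_{x_i}\|_\cH^2\ge-\frac CnV(x).
\]
Hence $\bE\ps{g(Y),w(Y)}\le\frac Cn\bE V(Y)$. For the remaining part, $\|v(x)-w(x)\|^2=n^{-2}\sum_i\|\Phi_{x_i}(x_i)\|^2\le CV(x)/n^2$, so that $\ps{g,v-w}\le\frac\lambda4\|g\|^2+CV/n^2$. \qed

\subsection{Proof of Prop.~\ref{prop:main}}

Fix $n$, and take $k$ large enough that $\gamma\le1$ and $\bE V(Y)\le Cn$ (Lem.~\ref{lem:stab}).

\paragraph{The recursion.} Consider the Taylor remainder
\[
\rho_\gamma(x):=\frac{\bE V\big(x+\gamma b(x)+\sqrt{2\lambda\gamma}\,\xi\big)-V(x)}{\gamma}-\ps{\nabla V(x),b(x)}-\lambda\Delta V(x).
\]
By~\eqref{eq:growth}, $|\rho_\gamma|\le CV$. By the second-order expansion of $V$ at $x$ and dominated convergence, $\rho_\gamma(x)\to0$ as $\gamma\to0$, for every $x$. Eq.~\eqref{eq:ibp} gives $\bE\Delta V(Y)=-\bE\ps{\nabla V(Y),s(Y)}$, and therefore
\[
\bE V(Y)-\bE V(X)=\gamma\,\bE\ps{\nabla V(Y),b(X)-\lambda s(Y)}+\gamma\,\bE r_k,
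\]
where
\[
r_k:=\rho_\gamma(X)+\ps{\nabla V(X)-\nabla V(Y),b(X)}+\lambda\big(\Delta V(X)-\Delta V(Y)\big).
\]
Add this identity to Lem.~\ref{lem:step}, and note that $b(X)-\lambda s(Y)=v(Y)-\lambda g(Y)+e$. By~\eqref{eq:H},
\begin{align*}
\frac{H_{k+1}-H_k}\gamma&\le\bE\ps{g(Y),v(Y)-\lambda g(Y)+e}+\frac{\bE\|e\|^2}{4\lambda}+\bE r_k\\
&\le-\frac\lambda2\bE\|g(Y)\|^2+C+\bE R_k,\qquad\text{where}\quad R_k:=\frac5{4\lambda}\|e\|^2+r_k .
\end{align*}
The second line uses Lem.~\ref{lem:stein} and $\ps{g,e}\le\frac\lambda4\|g\|^2+\frac1\lambda\|e\|^2$. Lem.~\ref{lem:lsi} and~\eqref{eq:lsi} now give~\eqref{eq:rec}. Applying~\eqref{eq:seq} with $\theta_k=\alpha\lambda\gamma_{k+1}/(1+\alpha\lambda\gamma_{k+1})$, we obtain
\begin{equation}\label{eq:limsup}
\limsup_kH_k\le\frac1{\alpha\lambda}\Big(C+\limsup_k\bE R_k\Big).
\end{equation}

\paragraph{The error vanishes.} By~\eqref{eq:growth}, $|R_k|\le C(V(X_k)+V(X_{k+1}))$, so $(R_k)$ is bounded in $L^2$ by Lem.~\ref{lem:stab}. Thus~\eqref{eq:limsup} already gives $\sup_{k\ge1}H_k<\infty$. By~\eqref{eq:transfer},
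\begin{equation}\label{eq:uac}
\sup_{k\ge1}\bP(X_k\in A)\to0\quad\text{as}\quad\Pi(A)\to0 .
\end{equation}
This has two consequences.
\begin{itemize}
\item For every $\eta>0$, we have $\Pi(|\rho_\gamma|>\eta)\to0$ as $\gamma\to0$. Hence $\rho_{\gamma_{k+1}}(X_k)\to0$ in probability.
\item For every Borel map $f$ from $\bR^{nd}$ to a Euclidean space, $f(X_{k+1})-f(X_k)\to0$ in probability. Indeed, let $\eta>0$. By Lusin's theorem and~\eqref{eq:uac}, the restriction of $f$ to some compact set $A$ with $\sup_{k\ge1}\bP(X_k\notin A)\le\eta$ is continuous, hence uniformly continuous. Moreover, $\bE\|X_{k+1}-X_k\|^2\le C\gamma_{k+1}\bE V(X_k)\to0$. So $\limsup_k\bP(\|f(X_{k+1})-f(X_k)\|>\varepsilon)\le2\eta$ for all $\varepsilon>0$.
\end{itemize}
Take $f=(b,\nabla V,\Delta V)$, and recall that $b(X_k)$ is bounded in $L^2$. We obtain $R_k\to0$ in probability. Since $(R_k)$ is bounded in $L^2$, it follows that $\bE R_k\to0$, and~\eqref{eq:limsup} gives the result. \qed

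\section{Proof of convergence results}\label{app:final}

Let $\nu_k$ stand for either $\mu_k^n$ or $\bar\mu_k^n$. We use two remarks.
\begin{itemize}
\item \emph{Averaging.} Let $G\ge0$ be a convex function of the measure, with $\bE G(\mu_k^n)<\infty$ for all $k$. Since $\sum_k\gamma_k=\infty$, convexity and Ces\`aro's lemma give $\limsup_k\bE G(\nu_k)\le\limsup_k\bE G(\mu_k^n)$.
\item \emph{Conditioning.} If a bound $\limsup_k\bP(G(\nu_k)>t)\le\beta$ holds for every deterministic $X_0$, then it holds for every random $X_0$. To see this, condition on $X_0$ and apply the reverse Fatou lemma.
\end{itemize}

\subsection{Proof of Th.~\ref{th:tight}}
Let $G(\mu):=\int\|y\|^4d\mu$. Then $G(\mu_x)\le CV(x)^2/n$ by~\eqref{eq:growth}. Lem.~\ref{lem:stab}, averaging, Markov's inequality and conditioning give $\limsup_k\bP(G(\nu_k)>R)\le Cn/R$ for any initialization. Each $G(\nu_k)$ is finite, so $\sup_k\bP(G(\nu_k)>R)\to0$ as $R\to\infty$. The set $\{G\le R\}$ is compact in $\cP_2(\bR^d)$, hence in $\cP(\bR^d)$. This proves tightness, and Prokhorov's theorem provides cluster points. By the Portmanteau theorem, each cluster point $\nu$ satisfies $G(\nu)<\infty$ almost surely. \qed

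\subsection{Proof of Th.~\ref{th:iter} and Th.~\ref{th:main}}
Let $\eta>0$, and let $n$ be large enough that $a_n(\eta)<1$. For deterministic $X_0$, Prop.~\ref{prop:main} and~\eqref{eq:transfer} give
\[
\limsup_k\bP\big(W_2(\mu_k^n,\pi)>\eta\big)\le\frac C{\log(1/a_n(\eta))}.
\]
Since $W_2(\mu_x,\pi)^2\le CV(x)/n$, Lem.~\ref{lem:stab} gives $\limsup_k\bE W_2(\mu_k^n,\pi)^4\le C$. By the Cauchy--Schwarz inequality,
\[
\limsup_k\bE W_2(\mu_k^n,\pi)^2\le\eta^2+\frac C{\sqrt{\log(1/a_n(\eta))}} .
\]
Averaging with $G=W_2(\cdot,\pi)^2$, Markov's inequality and conditioning show that, for any initialization,
\begin{equation}\label{eq:final}
\limsup_k\bP\big(W_2(\nu_k,\pi)>\varepsilon\big)\le\frac1{\varepsilon^2}\Big(\eta^2+\frac C{\sqrt{\log(1/a_n(\eta))}}\Big).
\end{equation}
The set $\{\mu:W_2(\mu,\pi)>\varepsilon\}$ is open in $\cP(\bR^d)$. By the Portmanteau theorem, the right-hand side of~\eqref{eq:final} also bounds $\bP(W_2(\nu,\pi)>\varepsilon)$ for every $\nu\in\mcL^n\cup\bar\mcL^n$. Both theorems follow by letting $n\to\infty$, using~\eqref{eq:lln}, and then $\eta\to0$. \qed

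\section{Proof of Lem.~\ref{lem:lsi}}

The argument is standard and concerns only the target. It uses the Poincar\'e inequality on a Euclidean ball and two other textbook inequalities.
\begin{itemize}
\item The Euclidean LSI~\cite[Th.~8.14]{ll}, in the weak form $\int\psi^2\log\psi^2\le\int\|\nabla\psi\|^2$ for $\psi\in H^1(\bR^d)$ with $\int\psi^2=1$.
\item Rothaus' lemma~\cite[Lem.~5.1.4]{bgl}: $\Ent_\pi(f^2)\le\Ent_\pi\big((f-\int fd\pi)^2\big)+2\Var_\pi(f)$ for bounded $f$.
\end{itemize}
Let $f$ be the sum of a constant and a function of $C_c^\infty(\bR^d)$, and set $Q(f):=\int(f^2+\|\nabla f\|^2)d\pi$. An integration by parts gives
\[
\int f^2\|\nabla F\|^2d\pi=\int\big(2f\ps{\nabla f,\nabla F}+f^2\Delta F\big)d\pi\le\frac12\int f^2\|\nabla F\|^2d\pi+CQ(f).
\]
With Assumption~\ref{hyp:stab}-ii), this provides a constant $C_0$ such that
\begin{equation}\label{eq:hardy}
\int f^2\big(F+\|\nabla F\|^2\big)d\pi\le C_0Q(f).
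\end{equation}
If $\int f^2d\pi=1$, apply the Euclidean LSI to $\psi=f\sqrt\pi$. By~\eqref{eq:hardy},
\[
\Ent_\pi(f^2)\le\int\big\|\nabla f-\tfrac12f\nabla F\big\|^2d\pi+\int f^2F\,d\pi+\log{\textstyle\int e^{-F}}\le CQ(f).
\]
By homogeneity, $\Ent_\pi(f^2)\le CQ(f)$ holds without normalization. Applying it to $f-\int fd\pi$ in Rothaus' lemma gives $\Ent_\pi(f^2)\le C\Var_\pi(f)+C\int\|\nabla f\|^2d\pi$.

It remains to bound the variance. Choose a ball $B$ outside which $F\ge2C_0$, and subtract a constant from $f$ so that $\int_Bf\,dy=0$. By~\eqref{eq:hardy}, $\int_{B^c}f^2d\pi\le\frac12Q(f)$. Hence
\[
\Var_\pi(f)\le\int f^2d\pi\le2\int_Bf^2d\pi+\int\|\nabla f\|^2d\pi\le C\int\|\nabla f\|^2d\pi .
\]
The last step is the Poincar\'e inequality on $B$, where the density $\pi$ is bounded above and below by positive constants. \qed

\end{document}
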